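# When Should the Power Go to the Best Channels? Sorted Allocation over Identical Gilbert-Elliott Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a transmitter that, in each slot, splits its power equally over a freely chosen subset of $N$ independent, identical, positively correlated Gilbert-Elliott channels. It earns a rate on each good channel it powers, pays a penalty on each bad one, and observes only those channels. Spreading the power lowers the per-channel rate and penalty and raises their totals. We ask whether it suffices to decide how many channels to use and then take those most likely to be good. We prove that it does, for every $N$, if the discount factor is at most $1/2$. For every larger discount factor, there is a system with a positive penalty in which it does not. For Shannon rates with zero or proportional penalty, the optimal action can follow any on/off pattern along a block of consecutively ranked channels, and computing it is strongly NP-hard. These last constructions use many slowly varying channels and a discount factor close to one.

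## I. Introduction

A transmitter that learns about its channels only by using them decides two things when it allocates power: where to send data now, and what it will know later. If the channels are statistically identical, the obvious rule is to rank them by their probability of being good and power an initial segment of the ranking. We call such an action *sorted*. Restricting to sorted actions replaces $2^N$ choices by $N+1$. This paper asks when that restriction costs nothing.

The model comes from Jiang, Tang and Krishnamachari [1], who added a penalty and an idle action to the two-channel problem of [2]. Theorem 3 of [1] states, among other things, that a bet on a single channel goes to the more promising of the two. Li, Tang and Krishnamachari [3] extend the model to $N$ channels, retain all $2^N$ actions, and study the decision regions, mainly for $N=3$.

The closest results concern a fixed number of channels per slot. Ahmad et al. [4] show that under positive correlation it is optimal to sense the best channel. Ahmad and Liu [5] extend this to the best $k$ channels, for any fixed $k$ and any discount factor. Wang and Chen [6] give counterexamples when the reward is not additive over the sensed channels. Our reward is additive, but $k$ is itself a decision. General restless bandits are PSPACE-hard [7], but that result does not cover identical two-state arms.

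Let $\beta$ be the discount factor, and let $\lambda_0<\lambda_1$ be the probabilities of a good slot after a bad and a good one. Under the monotonicity assumptions of [1], [3], our contributions are as follows.

1. A sorted action is optimal at every belief, for every $N$, if $\beta(\lambda_1-\lambda_0)\le\lambda_1/(1+\lambda_1)$. This covers all $\beta\le1/2$ (Theorem 1).
2. For every $\beta\in(1/2,1)$, some system with a positive penalty has a belief at which no sorted action is optimal (Theorem 2).
3. For Shannon rates with zero or proportional penalty, every on/off pattern occurs along consecutively ranked channels in some instance. Finding an optimal action is strongly NP-hard when $N$, $\beta$, $\lambda_0$, $\lambda_1$ and the belief are the input (Theorem 3).

Thus a problem that is solved by sorting when $k$ is fixed becomes NP-hard when $k$ is free.

Our first proof follows [4], [5] in pairing an interchange inequality with an auxiliary bound in one induction. The new ingredient is a bound on the value of a channel that decreases with the number of channels ranked above it. Our hardness proof embeds a form of batch testing of a series system, a subject studied in [8], [9]. NP-hardness is known for other forms of batch testing [10], [11].

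## II. Problem Formulation

### A. Channel model and assumptions

There are $N$ independent two-state Markov chains, with good state $1$ and bad state $0$. Each moves to state $1$ with probability $\lambda_x$ from state $x$, where $0\le\lambda_0<\lambda_1\le1$. We write
$$\alpha=\lambda_1-\lambda_0,\qquad T(y)=\lambda_0+\alpha y,\qquad \bar y=1-y .$$
The channels are *static* if $\lambda_0=0$ and $\lambda_1=1$.

### B. Power allocation strategies

An action is a set $S$ of channels, possibly empty. If $|S|=k$, each good channel in $S$ earns $R_k$ and each bad one costs $C_k$. We assume that

- $R_k$ and $C_k$ are nonincreasing in $k$;
- $kR_k$ and $kC_k$ are nondecreasing in $k$;
- $0\le C_k\le R_k$.

We call these tables *strict* if all the inequalities are strict, as in [1], [3]. Put $a_k=R_k+C_k$. If $B$ of the $k$ powered channels are bad, the reward is $kR_k-a_kB$. The empty action earns zero.

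### C. Formulation of the decision problem

The states of the powered channels are revealed after each slot. The belief $\mathbf p$ lists the conditional probabilities that the channels are good. In the next belief $\mathbf p'$, a channel observed in state $x$ has entry $\lambda_x$, and an unpowered channel $i$ has entry $T(p_i)$.

For $\beta\in[0,1)$ put $s=1/(1-\beta)$. A stationary optimal policy exists [12], and the optimal discounted reward satisfies
$$V=\max_S V_S,\qquad V_S(\mathbf p)=a_k\sum_{i\in S}p_i-kC_k+\beta\,E\,V(\mathbf p'),\quad k=|S|.\tag{1}$$
We write $V^n$ and $V_S^n$ for the $n$-slot values, with $V^0=0$. They converge uniformly to $V$ and $V_S$.

**Definition 1.** An action $S$ is *sorted* at $\mathbf p$ if $p_i\ge p_j$ whenever $i\in S$ and $j\notin S$.

## III. Structure of the Optimal Policy

### A. Properties of the value function

**Lemma 1.** $V^n$ is symmetric and continuous, and it is convex and nondecreasing in each coordinate.

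*Proof.* We use induction in (1), in which symmetry and continuity are immediate. For $i\in S$, the function $V_S^n$ is affine in $p_i$ with nonnegative slope. For $i\notin S$, it is a constant plus a nonnegative combination of convex nondecreasing functions of $T(p_i)$. Taking the maximum preserves convexity and monotonicity. ∎

These properties are standard. The papers [1]–[3] also assert that $V_S$ is affine in the beliefs of unpowered channels. We do not use that assertion.

**Lemma 2.**

(a) Adding a good channel to the powered set, or removing a bad one, does not lower the reward of the slot.

(b) Changing every slot reward by at most $\xi$ changes each $V_S$ by at most $s\xi$. If the rewards lie in an interval of length $A$, replacing static channels by $\lambda_0=1-\lambda_1=\delta$ changes each $V_S$ by at most $AN\delta s^2$.

*Proof.* (a) For fixed $B$, the reward $kR_k-a_kB$ is nondecreasing in $k$. For removal, write the reward as $(k-B)R_k-(B/k)\,kC_k$ and use $(B-1)/(k-1)\le B/k$. The case $k=1$ is clear.

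(b) Both bounds hold for each history-dependent policy. For the second, some channel has changed state by slot $t$ with probability at most $N\delta t$, and $\sum_t t\beta^t\le s^2$. ∎

By (a), we may always add the channels of belief one to an action.

For a set $J$ of at most $N-1$ channels, let $X_J$ be the number of good channels in $J$, and define
$$\Psi_J(\mathbf p)=E\,a_{X_J+1},\qquad \Omega_J(\mathbf p)=a_{|J|+1}+\Psi_J(\mathbf p).$$

**Lemma 3.**

(a) If $p_j\ge w$ for all $j\in J$, where $w\in[0,1]$, then $w\Psi_J(\mathbf p)\le a_{|J|+1}$.

(b) Take any action, and let $J'$ be $J$ without the channels observed to be bad. Then
$$E\,\Omega_{J'}(\mathbf p')\le(1+1/\lambda_1)\,\Psi_J(\mathbf p).$$

*Proof.* (a) Let $m=|J|$ and $w>0$. Since $ka_k$ is nondecreasing, $a_{x+1}\le\frac{m+1}{x+1}a_{m+1}$ for $x\le m$. The variable $X_J$ stochastically dominates $Y\sim\mathrm{Bin}(m,w)$, and
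$$E\frac1{Y+1}=\frac{1-\bar w^{\,m+1}}{(m+1)w}\le\frac1{(m+1)w}.\tag{2}$$

(b) The set $J'$ contains every good channel of $J$, so $E\,a_{|J'|+1}\le\Psi_J(\mathbf p)$. Also $E\,\Psi_{J'}(\mathbf p')=E\,a_{X'+1}$, where $X'$ counts the channels of $J'$ that are good in the next slot. Now $X'$ is at least the number of channels of $J$ that are good in both slots. Given $X_J$, that number is $\mathrm{Bin}(X_J,\lambda_1)$. Part (a) therefore gives $E[a_{X'+1}\mid X_J]\le a_{X_J+1}/\lambda_1$. ∎

### B. Optimality of sorted actions

Exchanging a powered channel for a better one yields an immediate gain proportional to $a_k$. The information given up may later be used at the rate $a_1$, which can be $k$ times larger. Lemma 3 removes this factor of $k$.

**Theorem 1.** Suppose that
$$\beta(\lambda_1-\lambda_0)\le\frac{\lambda_1}{1+\lambda_1}.\tag{3}$$
Then a sorted action is optimal at every belief, for every finite horizon and for the infinite horizon. In particular, this holds if $\beta\le1/2$ or $\lambda_0\ge\lambda_1/2$.

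*Proof.* By (3) and Lemma 3(b), under any action,
$$\beta\alpha\,E\,\Omega_{J'}(\mathbf p')\le\Psi_J(\mathbf p).\tag{4}$$
Write $V^n(\mathbf p;y)$ for the value with $p_i$ replaced by $y$. We prove two statements together.

- $(\mathrm I_n)$ At every belief, some sorted action attains $V^n$.
- $(\mathrm{II}_n)$ If $i\notin J$, $y<y'$, and $y'\le p_j$ for all $j\in J$, then
$$V^n(\mathbf p;y')-V^n(\mathbf p;y)\le(y'-y)\,\Omega_J(\mathbf p).$$

Statement $(\mathrm{II}_0)$ is trivial.

*Step 1: $(\mathrm{II}_{n-1})$ implies $(\mathrm I_n)$.* Among the optimal actions, choose $S$ with the largest sum of beliefs, and suppose it is not sorted. Let $j$ have the lowest belief $v$ in $S$, and let $i\notin S$ have belief $u>v$. Put $k=|S|$, $U=S\setminus\{j\}$ and $S'=U\cup\{i\}$.

Let $W(x,y)$ be $\beta$ times the expected value of $V^{n-1}$ when channels $j$ and $i$ have next beliefs $T(x)$ and $T(y)$, and the other beliefs are updated by observing $U$. By Lemma 1, $W$ is symmetric, and convex and nondecreasing in each argument. We have
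$$V_S^n-V_{S'}^n=-(u-v)a_k+vW(1,u)+\bar vW(0,u)-uW(1,v)-\bar uW(0,v).$$
Convexity gives
$$\bar vW(0,u)\le\bar uW(0,v)+(u-v)W(0,1).$$
Moreover $W(0,1)=W(1,0)\le W(1,v)$. Hence
$$V_S^n-V_{S'}^n\le-(u-v)a_k+v\,[W(1,u)-W(1,v)].$$
The channels of $U$ observed to be good have next belief $\lambda_1\ge T(u)$. By $(\mathrm{II}_{n-1})$ and (4), the bracket is at most $(u-v)\Psi_U(\mathbf p)$. All beliefs in $U$ are at least $v$, so Lemma 3(a) gives $v\Psi_U(\mathbf p)\le a_k$. Thus $S'$ is also optimal, contradicting the choice of $S$.

*Step 2: $(\mathrm I_n)$ and $(\mathrm{II}_{n-1})$ imply $(\mathrm{II}_n)$.* By continuity, assume $y'<p_j$ for all $j\in J$. Let $S$ be sorted and optimal at $(\mathbf p;y')$. It suffices to bound
$$\Delta=V_S^n(\mathbf p;y')-V_S^n(\mathbf p;y).$$

If $i\in S$, then $J\subset S$, and every channel in $J'$ has next belief $\lambda_1$. By $(\mathrm{II}_{n-1})$ and (4),
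$$\frac{\Delta}{y'-y}=a_{|S|}+\beta E\big[V^{n-1}(\mathbf p';\lambda_1)-V^{n-1}(\mathbf p';\lambda_0)\big]\le a_{|J|+1}+\Psi_J(\mathbf p).$$

If $i\notin S$, every channel in $J'$ has next belief at least $T(y')$. In the same way,
$$\Delta=\beta E\big[V^{n-1}(\mathbf p';T(y'))-V^{n-1}(\mathbf p';T(y))\big]\le(y'-y)\Psi_J(\mathbf p).$$

This completes the induction. There are finitely many actions, so letting $n\to\infty$ gives the infinite-horizon statement. ∎

### C. Failure of sorting above one half

**Theorem 2.** For every $\beta\in(1/2,1)$, there exist $N$, strict tables, parameters $0<\lambda_0<\lambda_1<1$, and a belief at which no sorted action is optimal.

*Proof.* We begin with static channels. Take $K-2$ *anchors* of belief one, channel 1 of belief $u=1-\epsilon$, channel 2 of belief $v=1-2\epsilon$, and a *pool* of $M$ channels of belief $q<1/2$. Let $R_k=\max(K/k,1)$, $C_k=c\in(0,1)$ and $a=1+c$.

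We may always power the anchors. Suppose that a set $S$ of $m$ other channels is also powered, with states $x_l$, and that $B$ of them are bad. Up to an error of at most $1/(K-1)$, the reward minus $K$ is
$$(m-2)^+-aB=\sum_{l\in S}(ax_l-c)-\min(m,2).\tag{5}$$
We first analyze the model with reward (5) and no anchors.

*Step 1: parameters.* Put
$$\tau=qs-c\bar q,\qquad \sigma=M\tau,\qquad D=a+\beta s(1-\bar q^M).$$
We choose the parameters so that
$$\sigma=(1-uv)D,\qquad \beta u^2vD=a.\tag{6}$$
The first equation is linear in $c$. Its solution is continuous in $(q,\epsilon)$ and equals $qs/\bar q$ at $\epsilon=0$. With this $c$, at $\epsilon=0$,
$$\beta u^2vD-a=(1-\beta)\big[(\beta s)^2(1-\bar q^M)-1-qs/\bar q\big].\tag{7}$$

Since $\beta>1/2$, we have $\beta s>1$. Choose $q_1\in(0,1/2)$ with $q_1s/\bar q_1<\min\{1,(\beta s)^2-1\}$. Choose $M$ so that (7) is positive at $q_1$, and then $q_0\in(0,q_1)$ at which (7) is negative. For all small $\epsilon>0$, the intermediate value theorem gives a solution of (6) with $q\in[q_0,q_1]$ and $0<c<1$. Since $0<\sigma=O(\epsilon)$, we may also assume $\sigma\le1$ and $2\tau\le q$.

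*Step 2: an unsorted policy.* Power channel 2 alone. If it is bad, stay idle forever. If it is good, power everything once, and afterwards power the good channels.

From the second slot on, the latter branch is worth $\sigma$ if channel 1 is good and $\sigma-D$ if it is bad. By (6), the policy is worth
$$-a\bar v+\beta v(\sigma-\bar uD)=2a\epsilon^2/u.\tag{8}$$

*Step 3: upper bounds.* Over time, a pool channel known to be good contributes at most $s$ to the sum in (5). An untested one contributes at most $\tau$ in expectation, because the time of its first use is independent of its state.

Channels 1 and 2, together with the term $-\min(m,2)$, contribute at most zero in each slot. If one of them is bad, they contribute at most $-1$ in each slot that uses the pool.

Suppose that $Y$ pool channels are known to be good and $r$ are untested. Then $V\le sY+r\tau$. If channel 1 or 2 is known to be bad, then
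$$V\le\mathbf 1_{\{Y\ge1\}}\,(sY-s+r\tau).\tag{9}$$
Indeed, if $Y\ge1$, every slot loses one unit relative to the first bound, either by using the pool or by omitting a known good pool channel. If $Y=0$, nothing is gained before the pool is next used, and at most $\sigma-1\le0$ from then on.

Now suppose that the pool is untested and channels 1 and 2 have beliefs $p_1,p_2$. Put $w=p_1p_2$ and $b=\bar p_1+\bar p_2\ge1-w$. By the two bounds above, powering both channels and $t$ pool channels is worth at most
$$t\tau-ab+\beta w(M-t)\tau-\beta(1-w)f(t),$$
where $f(t)=(1-\bar q^{\,t})(s-(M-t)\tau)$. With $\ell=-\ln\bar q\ge q$,
$$f''(t)=\ell\bar q^{\,t}\big[2\tau-\ell(s-(M-t)\tau)\big]\le0,$$
because $s-\sigma\ge1$. The upper bound is therefore convex on $[0,M]$. Checking the endpoints shows that it is at most
$$\max\{\beta w\sigma-ab,\ \sigma-(1-w)D\}.\tag{10}$$

*Step 4: the sorted actions.* There are three kinds.

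- The empty action is worth $\beta V$, which is less than $V$ by (8).
- An action containing channels 1 and 2 is worth at most $a\epsilon^2/u$, by (6) and (10).
- The action $\{1\}$ is worth $-a\epsilon+\beta uV'$ by (9), where $V'$ is the value once channel 1 is known to be good.

To bound $V'$, we may assume that channel 1 is powered. If a pool channel is powered too, adding channel 2 raises the expected reward by $1-a\bar v>0$ and only adds information. Powering channel 1 alone is worth $\beta V'$. Hence (10) gives
$$V'\le\max\{0,\ \beta v\sigma-a\bar v,\ \sigma-\bar vD\}.$$
The second entry is $a\epsilon(1+O(\epsilon))$ and the third is $a\epsilon/(\beta u^2)$. For small $\epsilon$ the third is the largest, so $\{1\}$ is worth at most $a\epsilon^2/u$.

By (8), every sorted action is strictly suboptimal under (5). By Lemma 2(b), the same holds in the original model, for large $K$, for the sorted actions containing all anchors. Every other sorted action consists of anchors only, and is no better than powering all anchors.

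Finally, add a small multiple of the strict tables $R_k=2C_k=k^{-1/2}$, and take $\lambda_0=1-\lambda_1$ small and positive. Lemma 2(b) preserves the strict gap. ∎

## IV. The Optimal Policy under Shannon Rates

The rates in Theorem 2 were designed for the purpose. We now fix rational numbers $P>0$ and $\eta\in[0,1)$, and use
$$R_k=\ln(1+P/k),\qquad C_k=\eta R_k.\tag{11}$$
These tables satisfy the assumptions of Section II. Implied constants in this section depend only on $P$ and $\eta$.

### A. A batching problem

Consider $n$ items with positive integer sizes $z_i$ and total size $Z$. Write $z(S)$ for the total size of a set $S$. A *batching* is an ordered partition $(S_0,\dots,S_{m-1})$ into nonempty sets, with cost
$$\Gamma=\sum_j\big(z(S_j)^2+j|S_j|\big).$$
Let $\Gamma^*$ be the minimum cost.

Given positive integer weights $w_1,\dots,w_{n_0}$ and a positive integer $W$, put $\rho=n_0W$. Their *padded instance* has $n_0$ light items of sizes $n_0w_i$, and $H=\rho^2$ heavy items of size $n=n_0+H$. Put
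$$\Gamma_0=2\rho n_0\sum_iw_i+Hn^2+\binom H2 .$$

**Lemma 4.** The padded instance has $\Gamma^*<\Gamma_0+n_0^2$ if and only if the weights can be split into groups of sum $W$. In that case, in every optimal batching the heavy items are alone, the light batches form such a split, and $S_0$ has the largest cardinality.

*Proof.* Moving a heavy item from a shared batch to a new last batch saves at least $2n$ in the squares and adds less than $n$ to the other term. So heavy items are alone in every optimal batching. An exchange argument shows that cardinalities are nonincreasing.

Reordering singletons does not change the cost, so we may evaluate it with the heavy items last. With $r$ light batches,
$$\Gamma=\Gamma_0+\sum_{j<r}(z(S_j)-\rho)^2+\sum_{j<r}j|S_j|.$$
The first sum is a multiple of $n_0^2$, and the second lies in $[0,n_0^2)$. ∎

### B. Embedding batching in power allocation

**Lemma 5.** Given sizes $z_1,\dots,z_n$, one can construct in time polynomial in $Z$ an instance with tables (11) and $0<\lambda_0<\lambda_1<1$ such that:

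(a) item $i$ is a channel of belief $1-\epsilon z_i$, for some $\epsilon>0$, and every other channel has belief one or belief below all items;

(b) the items powered by any optimal action form the first batch of an optimal batching;

(c) $\Gamma^*$ can be recovered in polynomial time from an approximation of $V$ within $1/N$.

The beliefs, $\beta$, $\lambda_0$ and $\lambda_1$ are ratios of integers bounded by a polynomial in $N$.

*Proof.* Put $A=(1+\eta)P$ and write $P^2/A=r_1/r_2$ with positive integers $r_1,r_2$. For a large integer constant $\kappa$, set
$$K=r_1r_2\kappa^2Z^6,\qquad \epsilon=\frac1{r_2\kappa Z^3},\qquad s=\frac{2A}{P^2}\Big(K+\frac{2P}3-\frac12\Big).$$
Thus $A\epsilon^2=P^2/K$, and $s$ determines $\beta$. Take $K-n$ anchors of belief one, the $n$ items, and $K^{14}$ *reserve* channels of belief $K^{-10}$. Let $\lambda_0=1-\lambda_1=K^{-19}$.

Define the *loss* of a slot as $P$ minus its reward. It equals $\phi_k+a_kB\in[0,A]$, where $\phi_0=P$ and
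$$\phi_k=P-kR_k=\frac{P^2}{2k}\Big(1-\frac{2P}{3k}+O(k^{-2})\Big)$$
is positive and decreasing. Our choice of $s$ gives
$$\theta:=A-s\phi_K=\frac A{2K}+O(K^{-2}),\qquad s\phi_{K-1}>A.\tag{12}$$
By Lemma 2(b), treating the channels as static changes every $V_S$ by $O(K^{-3})$, so we do so. Write $L_S=sP-V_S$ and $L=\min_SL_S$.

*Step 1: the reserve acts as an option to quit.* Consider an auxiliary model with no reserve and one extra action, *quit*, which incurs loss $A$ and ends the process. Denote its losses by $\tilde L$. Let $\tilde S$ be quit if $|S|>K^4$, and otherwise $S$ without its reserve channels. We claim that
$$L\le\tilde L+O(K^{-3}),\qquad \tilde L_{\tilde S}\le L_S+O(K^{-3}).\tag{13}$$

For the first inequality, replace quitting by powering everything once and the good channels thereafter. This loses at most $A+sE\phi_Y$, where $Y\sim\mathrm{Bin}(K^{14},K^{-10})$. By (2), $E\phi_Y=O(K^{-4})$.

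For the second, simulate a deterministic policy with first action $S$ in the auxiliary model. Delete the reserve channels from its requests, report them as bad, and quit when it first requests more than $K^4$ channels. The simulated requests are independent of the reserve states.

Except on an event of probability at most $K^2K^4K^{-10}=K^{-4}$, all reserve channels requested before quitting and within the first $K^2$ slots really are bad. Outside this event, the real and simulated requests agree up to the quitting slot or slot $K^2$, whichever comes first. In each earlier slot, the simulated loss is at most the real loss, by Lemma 2(a).

In the quitting slot, let $X$ of the $k>K^4$ requested channels be good. The real loss is $A-\eta\phi_k-a_kX$. Here $\phi_k=O(K^{-4})$ and $a_k\le A/k$, and the expectation of $X/k$ given the request is at most $K^{-3}+K^{-10}$.

The exceptional event and the slots from $K^2$ onward contribute at most $As(K^{-4}+\beta^{K^2})=O(K^{-3})$. This proves (13).

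*Step 2: auxiliary policies are batchings.* We may power all channels known to be good. If some item is bad or unpowered, a slot loses at least $\phi_{K-1}>A/s$. So it is optimal to quit as soon as a bad item is seen. Also, a policy that never powers all items together loses at least $A$. Once all items are known to be good, it is optimal to power all $K$ channels forever, at loss $A-\theta$.

The remaining policies add a batch $S_j$ of items in slot $j$, for as long as no bad item appears. A stationary policy that learns nothing in one slot repeats that slot forever. Hence only a prescribed first batch $S_0$ can be empty. We allow this case below, noting that its cost $\Gamma$ is at least $\Gamma^*+n$.

*Step 3: the loss of a batching.* Let $k_j$ be the number of channels powered in slot $j$, and let $\pi_j$ be the probability that $S_0,\dots,S_{j-1}$ contain no bad item. The probability $\pi_m=\prod_i(1-\epsilon z_i)$ does not depend on the batching. Subtracting $A/s$ from each slot makes quitting free, so the loss is
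$$A+\sum_{j<m}\beta^j\pi_j\Big[\phi_{k_j}-\frac As+a_{k_j}\epsilon z(S_j)\Big]-\beta^m\pi_m\theta .$$
Using $A=s\phi_K+\theta$ and $\sum_{j<m}\beta^j=s(1-\beta^m)$, this becomes
$$A-\pi_m\theta+\sum_{j<m}\beta^j\Big[\pi_j(\phi_{k_j}-\phi_K)+\pi_ja_{k_j}\epsilon z(S_j)-(\pi_j-\pi_m)\frac\theta s\Big].\tag{14}$$

We have $m\le n+1$, $n\le Z$, $\theta/s=O(K^{-2})$, and
$$\beta^j=1-O(n/K),\qquad \pi_j=1-\epsilon\sum_{l<j}z(S_l)+O(\epsilon^2Z^2),$$
$$a_{k_j}=\frac AK\big(1+O(n/K)\big),\qquad \phi_{k_j}-\phi_K=\frac{P^2(K-k_j)}{2K^2}+O(n^2K^{-3}).$$
Also $\sum_j(K-k_j)=\sum_jj|S_j|$. Up to errors $O(Z^3K^{-5/2})$, the three parts of the sum in (14) are therefore
$$\frac{P^2}{2K^2}\sum_jj|S_j|,\qquad \frac{A\epsilon Z}K-\frac{A\epsilon^2}{2K}\Big(Z^2-\sum_jz(S_j)^2\Big),\qquad 0 .$$
So the batching loses
$$L_0+\frac{P^2}{2K^2}\big(\Gamma+O(1/\kappa)\big),\qquad L_0=A-\pi_m\theta+\frac{A\epsilon Z}K-\frac{P^2Z^2}{2K^2}.\tag{15}$$

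For large $\kappa$, this is below $A-A/(4K)$ by (12). Thus quitting at once, or never completing the tests, is worse by much more than $K^{-2}$. By (13),
$$L=L_0+\frac{P^2}{2K^2}\big(\Gamma^*+O(1/\kappa)\big).$$
Since $\Gamma$ is an integer, an action violating (b) loses at least
$$L_0+\frac{P^2}{2K^2}\big(\Gamma^*+1-O(1/\kappa)\big).$$
This proves (b) for large $\kappa$. The number $L_0$ can be computed to within $K^{-3}$ in polynomial time, and $1/N<K^{-14}$, so rounding gives (c). ∎

### C. Structure and complexity of the optimal action

**Theorem 3.** Fix rational $P>0$ and $\eta\in[0,1)$, and use the tables (11).

(a) For every $d$ and every $I\subseteq\{1,\dots,d\}$, there is an instance with $0<\lambda_0<\lambda_1<1$ having the following property. The $d$ best channels of belief less than one have distinct beliefs, and every optimal action powers the $i$-th of them if and only if $i\in I$.

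(b) Given $N$, $\beta$, $0<\lambda_0<\lambda_1<1$ and $\mathbf p$, it is strongly NP-hard to approximate $V(\mathbf p)$ within additive error $1/N$. Finding an optimal action is strongly NP-hard under Turing reductions.

*Proof.* (a) Put $Q=2^{d+1}$ and $W=2(d+2)Q$. Take the weights $2^1,\dots,2^d$, then $d+1$ weights equal to $Q$, and finally
$$W-(d+1)Q-\sum_{i\in I}2^i\qquad\text{and}\qquad W-\sum_{i\notin I}2^i .$$
The total is $2W$. In a split into groups of sum $W$, the last weight must be completed by weights totalling less than $Q$. By uniqueness of binary expansions, these are exactly the $2^i$ with $i\notin I$.

That group has at most $d+1$ members, and the other has at least $d+2$. By Lemma 4, the other group is the first batch of every optimal batching of the padded instance. The first $d$ items are the smallest, so Lemma 5(a) and (b) give the claim.

(b) It is strongly NP-complete to decide whether given weights can be split into groups of sum $W$, since this contains 3-PARTITION [13]. For polynomially bounded weights, the padded instance has polynomially bounded $Z$. Lemmas 4 and 5(c) give the first claim.

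For the second, an optimal action yields an optimal first batch by Lemma 5(b). Moreover,
$$\Gamma(S_0,S_1,\dots)=z(S_0)^2+n-|S_0|+\Gamma(S_1,S_2,\dots).$$
Repeating the construction on the remaining items therefore finds $\Gamma^*$ with at most $n$ queries. ∎

## V. A Numerical Example

Sorting can fail with five channels. Take static channels with
$$(R_1,\dots,R_5)=(12,6,4,3,3),\qquad C_k=3,\qquad \mathbf p=(1,\,1,\,0.7,\,0.6,\,0.3).$$
A transmitter that knows the states earns 15 per slot if all channels are good, and 12 otherwise. We measure regret against it.

Channels known to be good are always powered, and regret stops once a bad channel is seen or all are known to be good. A slot with $k=3$ or $4$ has regret $a_kB$, plus 3 if all five channels are good. A slot with $k=5$ has regret $6B-3\cdot\mathbf 1_{\{B\ge1\}}$.

For $\beta$ near one, a slot that tests nothing before regret has stopped is suboptimal, because repeating it forever has regret of order $s$. The table lists the limiting expected regret, as $\beta\to1$, of all remaining plans that start with a sorted action, followed by one plan that does not.

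| Order of testing | Regret |
|---|---|
| {3,4,5} | 5.778 |
| {3,4}, {5} | 5.460 |
| {3}, {4,5} | 5.376 |
| {3}, {4}, {5} | 5.418 |
| {3}, {5}, {4} | 6.048 |
| **{4}, {3,5}** | **5.356** |

For example, the last entry is $7(0.4)+3(0.126)+0.6\,[6-3(0.79)]$. For $\beta$ near one, powering $\{1,2,4\}$ therefore beats every sorted action. By Lemma 2(b), this persists for nearby strict tables and nearby parameters $0<\lambda_0<\lambda_1<1$.

## VI. Conclusion

For identical, positively correlated channels under the assumptions of Section II, $1/2$ is the largest discount factor that guarantees an optimal sorted action in every system. For Shannon rates with unrestricted parameters, the optimal action can skip arbitrarily through a block of the ranking and is strongly NP-hard to find.

The losses from sorting in our constructions are small, and we do not determine how large they can be. We also do not determine the least $N$ at which sorting fails, which is at most five, or the largest discount factor that guarantees optimality of sorting for Shannon rates.
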